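\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Cov}{{\rm Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\Large\bf First passage times to high levels in the Halfin-Whitt limit\\ with nonlattice service times of finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Halfin-Whitt limit of the $GI/GI/s$ queue with arrival rate $s-\beta\sqrt s$ and nonlattice service times of mean one and finite variance. For exponential service times the limit is a diffusion, and Fralix, Knessl and van Leeuwaarden found the Laplace transform of its first passage time to a level $b$. We remove the exponential assumption and determine the transform up to a factor $1+o(1)$ as $b\to\infty$, for a fixed initial state and any real $\beta$. For $\beta>0$ the error is uniform as the transform variable decreases to zero, and we obtain an exponential limit law and the exact asymptotics of all moments and of the dominant singularity. In this case the mean passage time is asymptotic to a pure exponential in $b$ if and only if the service times have a finite third moment. For exponential service times the exact transform is recovered at every level.

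\medskip
\noindent{\it AMS Subject Classification}: 60K25, 60G15, 60G70, 60K05.
\end{abstract}

\section{Introduction}
The heavy-traffic limit of Halfin and Whitt \cite{HW} replaces the number of customers in a $GI/M/s$ queue with traffic intensity $1-\beta/\sqrt s$ by $s+\sqrt sX(t)$, where $X$ is a one-dimensional diffusion. The time that $X$ needs to reach a high level $b$ measures how long the system runs before it becomes congested. Maglaras and Zeevi \cite{MZ} computed its mean. Fralix, Knessl and van Leeuwaarden \cite{FKL} expressed its Laplace transform in parabolic cylinder functions, located the dominant singularity for large $b$, and proved an exponential limit law. Knessl and van Leeuwaarden \cite{KL} extended the transform to the Erlang A model, with finitely many servers and in the limit. Extreme value limits for Erlang models are in \cite{PW}. All these results need exponential service times.

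For other service times the limit $X$ was identified by Reed \cite{Reed}. It solves a nonlinear convolution equation with Gaussian input and is in general not Markovian, so neither the backward equation nor the regeneration argument of \cite{FKL} applies. The results on congested states that we know of in this setting concern the queue length at one instant and are sharp on the logarithmic scale. Let $c_a$ and $c_s$ be the coefficients of variation of the interarrival and service times. Gamarnik and Mom\v cilovi\'c \cite{GM} found the steady-state tail exponent $\gamma=2\beta/(c_a^2+c_s^2)$ for lattice service times with finite support. Under $2+\varepsilon$ moments and some regularity, Gamarnik and Goldberg \cite{GG} proved the corresponding upper bound on the tail, and a matching lower bound for Poisson arrivals.

Here we find the Laplace transform of the first passage time, with relative error $o(1)$ as $b\to\infty$, for every nonlattice service time distribution with finite variance. For $\beta>0$ we also describe the distribution of the passage time on all time scales longer than $b$. The mean passage time turns out to be of order $\e^{\gamma b}$ only when the service times have a third moment. For nonexponential service times our formulas are asymptotic, and their constants are expectations that we do not evaluate in closed form. The limit $s\to\infty$ is always taken before $b\to\infty$.

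The formulas resemble those for Gaussian storage processes, in which two Pickands or Piterbarg constants multiply a normal tail; see D\c{e}bicki and Liu \cite{DL,DL2}. Those results do not cover $X$. A storage process only bounds $X$ from above, as in \cite{GG}, and our variance function need not have the smoothness assumed in \cite{DL,DL2}. We instead read Reed's equation as the Wald-Bellman equation of an optimal stopping problem for a renewal process, and show that its value is stable under the conditioning that produces a high excursion. Conditioning on a high value is a classical device \cite{Berman}, and the shift identity that simplifies our constants is of the kind used by Dieker and Yakir \cite{DY}. Section \ref{sec:main} states the results, and Sections \ref{sec:thm} and \ref{sec:prop} prove them.

\section{Main results}\label{sec:main}
Let $F$ be the service time distribution and $m_k$ its $k$th moment. We assume throughout that
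\begin{equation}\label{ass}
F(0)=0,\qquad m_1=1,\qquad m_2<\infty,\qquad F\text{ is not concentrated on }d\mathbb Z\text{ for any }d>0 .
\end{equation}
Write $\bar F=1-F$, $F_e(t)=\int_0^t\bar F(u)\dd u$, $\bar F_e=1-F_e$, $x^\pm=\max(\pm x,0)$ and $F*g(t)=\int_{[0,t]}g(t-u)F(\dd u)$. Fix $x,\beta\in\R$ and $c_a\in[0,\infty)$.

Suppose that the queue starts with $s+x\sqrt s+o(\sqrt s)$ customers, and that those in service have independent residual service times with law $F_e$. By \cite[Theorem 5.1]{Reed}, the number of customers, centered by $s$ and divided by $\sqrt s$, converges weakly to the unique solution of
\begin{equation}\label{reed}
X=x^+\bar F-x^-\bar F_e+\zeta-\beta F_e+F*X^+\qquad\text{on }[0,\infty).
\end{equation}
The Gaussian process $\zeta$ can be written as
\begin{equation}\label{zeta}
\zeta(t)=B^\circ(F_e(t))+c_a\int_0^t\bar F(t-u)\dd B(u)+\int_0^t\!\int_0^\infty\big[1\{z>t-u\}-\bar F(t-u)\big]W(\dd u,\dd z),
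\end{equation}
where the Brownian bridge $B^\circ$, the Brownian motion $B$ and the white noise $W$ of intensity $\dd u\,F(\dd z)$ are independent. For $b>x$ put
\[
T_x(b)=\inf\{t\ge0:X(t)\ge b\},\qquad \varphi_{x,b}(\theta)=\E\big[\e^{-\theta T_x(b)}\big].
\]

Let $U=\sum_{k\ge0}F^{*k}$ be the renewal function, and set
\begin{equation}\label{sigma}
r(t)=U(t)-t,\qquad \sigma^2(t)=\int_0^{|t|}\big(c_a^2-1+2r(u)\big)\dd u,\qquad v=c_a^2+m_2-1=c_a^2+c_s^2>0 .
\end{equation}
Let $(G(t))_{t\in\R}$ be the continuous centered Gaussian process with stationary increments, $G(0)=0$ and variance function $\sigma^2$. Then $Z(t)=G(t)-\beta t$ is the net input of a system whose servers never idle. For a continuous function $g$ with $g(0)=0$, let $X_g$ solve
\begin{equation}\label{reedg}
X_g=x^+\bar F-x^-\bar F_e+g-F*g+F*X_g^+\qquad\text{on }[0,\infty).
\end{equation}
We check in Section \ref{sec:pre} that $X_Z$ has the law of $X$. For $\theta\ge0$ define
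\begin{equation}\label{V}
\delta=\sqrt{\beta^2+2v\theta},\qquad \alpha=\frac{\beta+\delta}{v},\qquad V(t)=Z(t)+\frac\alpha2\big(\sigma^2(t)+vt\big),
\end{equation}
so that $v\alpha^2/2-\beta\alpha=\theta$. The transform is described by three quantities:
\begin{align}
I(\theta,b)&=\int_0^\infty\e^{-\theta t}\,\PP(Z(t)>b)\,\dd t,\label{I}\\
\Pi(\theta)&=\E\exp\Big(-\alpha\min_{t\ge0}V(t)\Big),\label{Pi}\\
\Psi_x(\theta)&=\E\exp\Big(\alpha\Big[x^+-\tfrac12m_2x^-+\int_0^\infty X_V^-(t)\,\dd t\Big]\Big).\label{Psi}
\end{align}
Only $I$, which is an integral of normal tails, depends on $b$. The factor $\Pi$ is a Piterbarg-type constant. The integral in $\Psi_x$ is the total idleness of the servers under the overloaded input $V$.

\begin{theorem}\label{thm1}
Assume \eqref{ass} and fix $x,\beta\in\R$. Then $\Pi(\theta)$ and $\Psi_x(\theta)$ are finite for $\theta>0$, and as $b\to\infty$,
\begin{equation}\label{main}
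\frac{\varphi_{x,b}(\theta)}{1-\varphi_{x,b}(\theta)}=(1+o(1))\,\theta\,\Pi(\theta)\,\Psi_x(\theta)\,I(\theta,b),
\end{equation}
uniformly for $\theta$ in compact subsets of $(0,\infty)$. If $\beta>0$, then \eqref{main} holds uniformly for $\theta\in(0,\Theta]$, for every finite $\Theta$.
\end{theorem}

\begin{theorem}\label{thm2}
Assume \eqref{ass} and fix $x\in\R$ and $\beta>0$. The limit $K=\lim_{\theta\downarrow0}\theta^2\Pi(\theta)\Psi_x(\theta)$ exists in $(0,\infty)$ and does not depend on $x$. Put $\lambda_b=K\,I(0,b)$. If $t_b/b\to\infty$ as $b\to\infty$, then
\begin{equation}\label{tail}
\sup_{t\ge t_b}\Big|\frac{\log\PP(T_x(b)>t)}{\lambda_bt}+1\Big|\to0 .
\end{equation}
\end{theorem}

A formula for $K$ is given in \eqref{K}. Since \eqref{tail} has no upper restriction on $t$, it also locates the dominant singularity of the transform, which is its abscissa of convergence $\theta_{\max}=\inf\{\theta\in\R:\varphi_{x,b}(\theta)<\infty\}$. The next result extends to all $F$ in \eqref{ass} the large-level results of \cite{FKL} for fixed $x$ and $\beta>0$.

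\begin{proposition}[Exponential limit law]\label{propexp}
Let $\beta>0$ and $b\to\infty$. Then $\lambda_bT_x(b)$ converges in distribution to a unit exponential variable, $\E[T_x(b)^k]\sim k!\,\lambda_b^{-k}$ for every integer $k\ge1$, and $\theta_{\max}\sim-\lambda_b$.
\end{proposition}

The dependence on $b$ can be made explicit. Recall that $\gamma=2\beta/v$.

\begin{proposition}[Role of the third moment]\label{propm3}
{\rm(a)} If $m_3<\infty$, then as $b\to\infty$,
\begin{equation}\label{Iexp}
I(\theta,b)\sim\frac1{\alpha\delta}\exp\Big(-\alpha b+\alpha^2\Big[\frac{m_2^2}4-\frac{m_3}6\Big]\Big),
\end{equation}
with the uniformity of Theorem \ref{thm1}. If moreover $\beta>0$, then
\[
\E[T_x(b)]\sim\frac{\beta\gamma}{K}\exp\Big(\gamma b+\gamma^2\Big[\frac{m_3}6-\frac{m_2^2}4\Big]\Big).
\]
{\rm(b)} If $m_3=\infty$ and $\beta>0$, then $\log\E[T_x(b)]\sim\gamma b$ but $\e^{-\gamma b}\,\E[T_x(b)]\to\infty$.\\
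{\rm(c)} If $\beta>0$ and $\bar F(t)\sim At^{-\mu}$ as $t\to\infty$, with $A>0$ and $2<\mu<3$, then
\[
\log\E[T_x(b)]-\gamma b\sim\frac{A\gamma^2}{(\mu-1)(\mu-2)(3-\mu)}\Big(\frac b\beta\Big)^{3-\mu}.
\]
\end{proposition}

For exponential service times the Markov property turns \eqref{main} into an identity. Let $D_\nu$ be the parabolic cylinder function and $d_\theta=D_{-\theta}'(-\beta)/D_{-\theta}(-\beta)$.

\begin{proposition}[Exponential service times]\label{propM}
Let $\bar F(t)=\e^{-t}$. Then $\varphi_{x,b}(\theta)=\Psi_x(\theta)/\Psi_b(\theta)$ for all $x<b$ and $\theta>0$. In the normalization $c_a=1$ of {\rm\cite{FKL}},
\begin{equation}\label{PsiM}
\Psi_x(\theta)=\frac{2\delta\,\e^{\beta x/2}}{\delta-2d_\theta}\times
\begin{cases}
\e^{x^2/4}D_{-\theta}(-\beta-x)/D_{-\theta}(-\beta),&x\le0,\\[1mm]
\cosh(\delta x/2)-(2d_\theta/\delta)\sinh(\delta x/2),&x\ge0.
\end{cases}
\end{equation}
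\end{proposition}

The last line of \eqref{PsiM} is the function $M(\theta;\beta,x)$ of \cite{FKL}, and the ratio $\Psi_x/\Psi_b$ reproduces Theorems 1 and 2 of that paper.

\section{Proofs of Theorem \ref{thm1} and Theorem \ref{thm2}}\label{sec:thm}
We first prove \eqref{main} when $\theta$ is not exponentially small in $b$ (Lemma \ref{lemkey}). A block argument then gives Theorem \ref{thm2}, which in turn covers the remaining values of $\theta$. We write $T=T_x(b)$. The positive constants $c,C$ do not depend on $b$ and may change from line to line.

\subsection{Renewal and Gaussian estimates}\label{sec:pre}
Let $(S_k)$ be a random walk with $S_0=0$ and step law $F$, defined on a separate space with probability $\sP$ and expectation $\sE$. For $t\ge0$ put $\nu_t=\min\{k:S_k>t\}$ and $O_t=S_{\nu_t}-t$. Wald's identity, Lorden's inequality and the renewal theorem \cite[Chapter V]{Asm} give
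\[
0\le r(t)=\sE\,O_t\le m_2,\qquad r(t)\to m_2/2,\qquad O_t\Rightarrow F_e\qquad(t\to\infty).
\]
The family $(O_t)_{t\ge0}$ is uniformly integrable, because $\sP(O_t>z)\le U(1)\sum_{k\ge0}\bar F(z+k)$ and $m_2<\infty$. By \eqref{sigma},
\begin{equation}\label{sig}
\sigma^2\text{ is Lipschitz, and }(\sigma^2)'(t)\to v\text{ as }t\to\infty .
\end{equation}

Let $N$ be the stationary renewal process with gap law $F$ and positive epochs $t_1<t_2<\cdots$. The variance of $N(t)$ is $\int_0^t(2r(u)-1)\dd u$ \cite{DVJ}. So $G$ exists as the sum of $c_aB$ and an independent Gaussian process with the covariance of $\bar N(t)=t-N(t)$, and it has a continuous version by \eqref{sig}. Since $\sigma(kt)\le k\sigma(t)$ for integers $k\ge1$, we have $\sigma(t)>0$ for $t\neq0$. Now
\[
\bar N(t)-F*\bar N(t)=\big[1\{t_1>t\}-\bar F_e(t)\big]+\sum_{k\ge1}1\{t_k\le t\}\big[1\{t_{k+1}>t\}-\bar F(t-t_k)\big].
\]
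The terms are martingale differences in $k$, and $N$ has unit intensity. Also $(B-F*B)(t)=\int_0^t\bar F(t-u)\dd B(u)$. Hence $G-F*G$ has the same covariance as \eqref{zeta}, namely
\begin{equation}\label{cov}
\Cov(\zeta(t'),\zeta(t))=F_e(t')\bar F_e(t)+\int_0^{t'}\big[c_a^2\bar F(t'-u)+F(t'-u)\big]\bar F(t-u)\,\dd u,\qquad 0\le t'\le t .
\end{equation}
We may therefore take $\zeta=G-F*G$. Then $Z-F*Z=\zeta-\beta F_e$, so $X=X_Z$. It also follows that $\E(\zeta(t)-\zeta(t'))^2\le C|t-t'|$.

We use Dudley's entropy bound and the Borell-TIS inequality \cite{AT}. The latter says that the supremum of a bounded centered Gaussian process with variances at most $\varsigma^2$ exceeds its mean by $z$ with probability at most $\e^{-z^2/(2\varsigma^2)}$. Together they show that $\Delta_k=\max_{0\le u\le1}|Z(k+u)-Z(k)|$ satisfies $\PP(\Delta_k>z)\le C\e^{-cz^2}$. For each $\varepsilon>0$ there are then $c,C$ such that, for all intervals $J$ and all $z\ge0$,
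\begin{equation}\label{incr}
\PP\big(|G(t)-G(t')|>z+\varepsilon|t-t'|\text{ for some }t\in J,\ t'\in\R\big)\le C(1+|J|)\e^{-cz}.
\end{equation}
Indeed, for integers $j,k$ at distance $n$, the probability that one of $|G(j)-G(k)|$, $\Delta_j$, $\Delta_k$ exceeds $(z+\varepsilon n)/4$ is at most $C\e^{-c(z+n)}$, and we sum over $j=\lfloor t\rfloor$ and $k=\lfloor t'\rfloor$. In particular $G(u)/u\to0$ almost surely as $|u|\to\infty$. Hence
\begin{equation}\label{slopes}
V(u)/u\to\delta\quad(u\to\infty),\qquad V(u)/u\to-\beta\quad(u\to-\infty).
\end{equation}

In Lemmas \ref{lemwin} and \ref{lemkey}, $b\to\infty$ along a sequence and $\theta=\theta_b\ge0$ tends to a finite limit $\theta_0$. There $\alpha$, $\delta$ and $V$ are evaluated at $\theta_0$, and we write $I=I(\theta,b)$ and $p(t)=\e^{-\theta t}\PP(Z(t)>b)$.

\begin{lemma}\label{lemwin}
Suppose that $\theta_0>0$ or $\beta>0$. Let $\cW=\{t:|t/b-1/\delta|\le\varepsilon_b\}$, where $\varepsilon_b\to0$ slowly enough.

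{\rm(a)} We have $I=\e^{-(\alpha+o(1))b}$. The integral of $\e^{-\theta t}\PP(Z(t)>b-b^{2/3})$ over $[0,\infty)\setminus\cW$ is $o(I)$, and so is its sum over the integers in this set.

{\rm(b)} Uniformly in $t\in\cW$ and $z\in\R$, the density of $Z(t)$ at $b-z$ equals
\[
(\alpha+o(1))\,\PP(Z(t)>b)\exp\big((\alpha+o(1))z-z^2/(2\sigma^2(t))\big).
\]

{\rm(c)} We have $\sum_{n\in\cW\cap\mathbb Z}p(n)\sim I$, and $I(\theta,b+z)\sim\e^{-\alpha z}I$ for fixed $z$.
\end{lemma}

\begin{proof}
By \eqref{sig}, $-b^{-1}\log p(ub)$ tends to $\theta_0u+((1+\beta u)^+)^2/(2vu)$, locally uniformly in $u>0$. The same holds when the level is $b-b^{2/3}$. On the set $\{1+\beta u\ge0\}$, which contains a neighborhood of $1/\delta$, the limit equals $\alpha+(1-\delta u)^2/(2vu)$, and beyond this set it increases. For small $\varepsilon$, the bound $\sigma^2(t)\le Ct$ shows that the integrand in (a) is at most $\e^{-cb/\varepsilon}$ for $t\le\varepsilon b$, and at most $\e^{-ct}$ for $t\ge b/\varepsilon$. This proves (a) when $\varepsilon_b$ is any small constant, and hence when $\varepsilon_b\to0$ slowly enough.

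Within distance one of $\cW$ we have $a(t):=(b+\beta t)/\sigma^2(t)\to\alpha$ uniformly. So (b) follows from the asymptotics of Mills' ratio. On the same set the derivative of $\theta t+(b+\beta t)^2/(2\sigma^2(t))$ is $\theta+a\beta-a^2(\sigma^2)'/2$, which tends to $\theta_0+\alpha\beta-\alpha^2v/2=0$. Thus $p(t+u)\sim p(t)$ uniformly for $t\in\cW$ and $|u|\le1$. Mills' ratio also gives $\PP(Z(t)>b+z)\sim\e^{-\alpha z}\PP(Z(t)>b)$ on $\cW$. With (a), these two facts prove (c).
\end{proof}

\subsection{An optimal stopping problem}
Below, $\tau$ ranges over the finite stopping times of the walk with $\tau\ge1$. For $f:\R\to\R$ put
\[
\cA f(t)=\sE f(t-S_1),\qquad \cM f(t)=\inf_\tau\sE f(t-S_\tau).
\]
The initial state enters through the bounded function $h(t)=x^+-x^-r(t)$, which tends to $h_\infty=x^+-m_2x^-/2$.

\begin{lemma}\label{lemstop}
Let $g$ be continuous with $g(0)=0$. Put $f=g+h$ on $[0,\infty)$, $f=0$ on $(-\infty,0)$, and $y=f-\cA f$. Then $X_g$ is continuous, $\cM f=\cA\min(f,\cM f)$, and
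\begin{equation}\label{stop}
X_g(t)=\max_\tau\ \sE\sum_{0\le k<\tau}y(t-S_k)=f(t)-\cM f(t),\qquad t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
If $q$ is continuous and $q(0)=x$, then $x^+\bar F(t)+F*q^+(t)=\sE q^+((t-S_1)^+)$ is continuous in $t$. So is $F*g(t)=\sE g((t-S_1)^+)$. The Picard iterates of \eqref{reedg} started from the constant $x$ are therefore continuous and equal to $x$ at zero. Since $\sum_kF^{*k}(t)<\infty$, they converge locally uniformly to the unique locally bounded solution $X_g$.

Extend $X_g$ by zero to $(-\infty,0)$. As $r-F*r=\bar F_e$, equation \eqref{reedg} reads $X_g=y+\cA X_g^+$. If $q$ is locally bounded and vanishes on $(-\infty,0)$, the Markov property of the walk gives $\sE\sum_{k<\tau}\cA q(t-S_k)=\sE\sum_{1\le k\le\tau}q(t-S_k)$. Taking $q=f$ and $q=X_g^+$ yields
\[
f(t)-\sE f(t-S_\tau)=\sE\sum_{k<\tau}y(t-S_k)=X_g(t)-\sE\sum_{1\le k<\tau}X_g^-(t-S_k)-\sE X_g^+(t-S_\tau).
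\]
The right side is at most $X_g(t)$, with equality for $\tau=\min\{k\ge1:X_g(t-S_k)\le0\}$. This proves \eqref{stop}. Finally, $\cM f=f-X_g=\cA(f-X_g^+)=\cA\min(f,\cM f)$.
\end{proof}

One consequence of \eqref{stop} is a pathwise form of the upper bound in \cite{GG}:
\begin{equation}\label{storage}
X(t)\le\max_{0\le t'\le t}\big(Z(t)-Z(t')\big)+C .
\end{equation}

We next view the input from an integer time $i\ge0$. For $g:\R\to\R$ define $g^\infty=g$ and
\[
g^i(u)=\begin{cases}g(u)+h(i+u)-h_\infty,&u\ge-i,\\ g(-i)-h_\infty,&u<-i.\end{cases}
\]
Up to a time shift and an additive constant, $g^i$ is the function $f$ of Lemma \ref{lemstop} for the input $g(\cdot-i)-g(-i)$. In particular,
\begin{equation}\label{view}
X(i+t)=g^i(t)-\cM g^i(t)\quad(t\ge-i)\qquad\text{when }g=Z(i+\cdot)-Z(i).
\end{equation}

\begin{lemma}\label{lemstab}
Let $g$ be continuous, with $g(u)/u\to\delta>0$ as $u\to\infty$ and $g(u)/u\to-\beta$ as $u\to-\infty$. Let $i\in\{0,1,\dots,\infty\}$, and assume $\beta>0$ if $i=\infty$. There is a finite number $\Lambda_i(g)$, independent of $x$ if $i=\infty$, with the following property. If the integers $i_b$ tend to $i$, $t_b\to\infty$, and the continuous functions $g_b$ satisfy
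\[
\sup_{u\le t_b}\frac{|g_b(u)-g(u)|}{1+|u|}\to0,
\]
then $\cM g_b^{i_b}(t_b)\to\Lambda_i(g)$.
\end{lemma}

\begin{proof}
Put $f_b=g_b^{i_b}$, $Q_b=\min(f_b,\cM f_b)$ and $Q=\min(g^i,\cM g^i)$. For large $b$ the hypotheses give
\[
-C\le Q_b(u)\le f_b(u)\le C(1+|u|)\quad(u\le t_b),\qquad f_b(u)\ge\delta u/2-C\quad(0\le u\le t_b).
\]
The choice $\tau=\nu_t$ shows that $\cM f_b(t)\le C(1+m_2)$ for $t\ge0$. So for every large fixed $R$ we have $f_b\ge\cM f_b$ on $[R,t_b]$, and there $Q_b=\cM f_b=\cA Q_b$ by Lemma \ref{lemstop}. Optional stopping when $t_b-S_k$ first drops below $R$ gives
\begin{equation}\label{over}
\cM f_b(t_b)=\sE\,Q_b(R-O_{t_b-R}).
\end{equation}
We claim that $Q_b\to Q$ locally uniformly on $(-\infty,R]$, and that $Q$ is continuous outside a countable set. The overshoots are uniformly integrable and converge to the absolutely continuous law $F_e$. So the claim implies that \eqref{over} tends to $\int Q(R-u)F_e(\dd u)$. This holds for all large $R$, and the limit does not involve the approximating sequences, so the lemma follows.

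For finite $i$ we have $f_b\to g^i$ uniformly on $(-\infty,R]$, and hence $Q_b\to Q$ uniformly there. By Lemma \ref{lemstop}, $g^i-Q$ is continuous except possibly at $-i$, while $g^i$ has countably many jumps. This proves the claim for finite $i$.

Let $i=\infty$, and let $t$ range over a compact subset of $(-\infty,R]$. Since $f_b$ is constant on $(-\infty,-i_b)$, in $\cM f_b(t)$ we may assume that $\tau\le\nu:=\nu_{t+i_b}$. For $u\le R$ we have $g(u)\ge\beta|u|/2-C$ and $f_b(u)\ge\beta\min(|u|,i_b)/2-C$. Comparing with $\tau=1$ and using $\sE\,O_{t+i_b}\le m_2$, we may restrict both $\cM g(t)$ and $\cM f_b(t)$ to stopping times with $\sE S_\tau\le C$. The hypotheses and $h\to h_\infty$ imply
\[
f_b(u)=g(u)-\beta(u+i_b)^-+o(1)(1+|u|),\qquad\text{uniformly in }u\le R .
\]
Hence $\cM f_b(t)\le\cM g(t)+o(1)$. Conversely, if $\tau\le\nu$ and $\sE S_\tau\le C$, then $\sP(\tau=\nu)\le C/i_b$. By uniform integrability,
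\[
\sE(t-S_\tau+i_b)^-=\sE[O_{t+i_b};\tau=\nu]\to0
\]
uniformly in $t$ and $\tau$. So $\cM g(t)\le\cM f_b(t)+o(1)$. Finally,
\[
|\cM g(t)-\cM g(t')|\le C\sup_{u\ge0}\frac{|g(t-u)-g(t'-u)|}{1+u}\to0\qquad(t'\to t),
\]
so $Q$ is continuous.
\end{proof}

\subsection{The transform on subexponential time scales}
\begin{lemma}\label{lemkey}
{\rm(I)} If $\theta_0>0$, then $\theta\varphi_{x,b}(\theta)/I\to\theta_0^2\Pi(\theta_0)\Psi_x(\theta_0)$, and the limit is finite.

{\rm(II)} If $\beta>0$, there is a constant $K\in(0,\infty)$, independent of $x$, such that $\theta\varphi_{x,b}(\theta)/I\to K$ whenever $\theta_0=0$ and $\log(1/\theta)=o(b)$.
\end{lemma}

\begin{proof}
Let $\cE$ be an independent exponential time of rate $\theta$, so that $\varphi_{x,b}(\theta)=\PP(T\le\cE)$. Let $Z^*$ be the maximum of $Z(i+n)-Z(i)$ over integers $i,n\ge0$ with $i+n\le\cE$, and let $(i^*,n^*)$ be the lexicographically first maximizer. We decompose according to $(i^*,n^*,Z^*)$.

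\medskip\noindent{\it Step 1: truncation.}
Put $\varphi^L=\PP(T\le\cE,\ |Z^*-b|\le L,\ n^*\in\cW)$. We show that
\begin{equation}\label{trunc}
\limsup_{b\to\infty}\frac\theta I\big(\varphi_{x,b}(\theta)-\varphi^L\big)\le C\e^{-\alpha L}+C\int_L^\infty\e^{Cz-cz^2}\dd z .
\end{equation}
We use union bounds, with $\PP(\cE\ge i+n)=\e^{-\theta(i+n)}$ and $\sum_i\e^{-\theta i}\le C/\theta$. By Lemma \ref{lemwin}(a), the probability that $Z(i+n)-Z(i)>b-b^{2/3}$ for some $i+n\le\cE$ with $n\notin\cW$ is $o(I/\theta)$. The probability that $\Delta_k>b^{2/3}/3$ for some $0\le k\le\cE$ is at most $C\theta^{-1}\e^{-cb^{4/3}}=o(I/\theta)$. We discard these two events. By Lemma \ref{lemwin}(b,c), what remains of $\{Z^*>b+L\}$ has probability at most $(C+o(1))\e^{-\alpha L}I/\theta$.

Suppose next that $T\le\cE$ and $Z^*<b-L$. Round down the two times in \eqref{storage} at $t=T$. This gives integers with $i+n\le\cE$ and $Z(i+n)-Z(i)=b-z$, where
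\[
L<z\le\Delta_i+\Delta_{i+n}+C<b^{2/3}.
\]
In particular $n\in\cW$. Given $Z(i+n)-Z(i)=b-z$, the path $Z(i+\cdot)-Z(i)$ has the law of
\begin{equation}\label{cond}
g_b(u)=G(u)-\beta u+\hat\alpha\rho_n(u),\qquad \hat\alpha=\frac{b-z+\beta n-G(n)}{\sigma^2(n)},
\end{equation}
where $\rho_n(u)=\Cov(G(u),G(n))=\frac12[\sigma^2(u)+\sigma^2(n)-\sigma^2(n-u)]$. The functions $\rho_n$ are uniformly Lipschitz. For $n\in\cW$ and $0\le z\le b^{2/3}$, the normal variable $\hat\alpha$ has bounded mean and variance. So the conditional probability of $\{\Delta_i+\Delta_{i+n}\ge z-C\}$ is at most $C\e^{-cz^2}$. Integrating over $z$ with Lemma \ref{lemwin}(b), and summing over $i$ and $n$, proves \eqref{trunc}.

\medskip\noindent{\it Step 2: the conditional limit.}
Define, using the version \eqref{cond} of the conditional law,
\[
q_b(i,n,z)=\PP\big(T\le\cE,\ (i^*,n^*)=(i,n)\ \big|\ Z(i+n)-Z(i)=b-z,\ \cE\ge i+n\big).
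\]
Fix $z$ and take any integers $n=n_b\in\cW$. In case (I) let $i_b=i$ be fixed. In case (II) let $i_b\to i=\infty$ with $i_b\le\theta^{-2}$. Let $V,\tilde V,\cE_0$ be independent, where $\tilde V$ is a copy of $V$ and $\cE_0$ is exponential of rate $\theta_0$, with $\cE_0=\infty$ in case (II). For $t\in[0,\infty]$ let $\cP_t$ be the set of paths that are positive at all nonzero integers $k\ge-t$. We claim that, for all $z$ outside a countable set that does not depend on $(i_b,n_b)$,
\begin{equation}\label{q}
q_b(i_b,n,z)\to q(i,z):=\PP\Big(V\in\cP_i,\ \tilde V\in\cP_{\cE_0},\ -\Lambda_i(V)-\min_{u\ge-\cE_0}\tilde V(u)\ge z\Big).
\end{equation}

Under the conditioning, $\cE_b=\cE-i_b-n$ is exponential of rate $\theta$ and independent of $g_b$. Put $\tilde G_n(u)=G(n)-G(n-u)$, which has the law of $G$. Since $\rho_n(n)-\rho_n(n-u)=\rho_n(u)$, the path seen backwards from $n$ is
\[
\tilde g_b(u):=g_b(n)-g_b(n-u)=\tilde G_n(u)-\beta u+\hat\alpha\rho_n(u).
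\]
By \eqref{sig}, $\rho_n(u)=\frac12(\sigma^2(u)+vu)+o(1)|u|$ uniformly in $u\le n+R$, for each fixed $R$. In particular $\Cov(G(u),\tilde G_n(u'))=\rho_n(u)-\rho_{n-u'}(u)\to0$.

Consider the separable Banach space of continuous functions $g$ with $g(u)=o(|u|)$ at infinity, normed by $\sup_u|g(u)|/(1+|u|)$. The two marginals of $(G,\tilde G_n)$ in this space are fixed, so the pairs are tight, and they converge weakly to two independent copies of $G$. By Skorokhod's representation we may assume that this convergence and $\cE_b\to\cE_0$ hold almost surely. Then $\hat\alpha\to\alpha$, and for every $R$,
\begin{equation}\label{conv}
\sup_{u\le n+R}\frac{|g_b(u)-V(u)|+|\tilde g_b(u)-\tilde V(u)|}{1+|u|}\to0 .
\end{equation}

We now locate the large increments $g_b(t)-g_b(t')$ with $-i_b\le t'\le t\le n+\cE_b$. Suppose first that both times lie in $[-i_b,0]$, or both lie in $[n,n+\cE_b]$. In case (I) these increments stay bounded, by \eqref{conv}. In case (II), note that $\rho_n'(u)=r(n+d)-r(d)$ at a point $u$ at distance $d>0$ from $[0,n]$. This is bounded, and it is uniformly small for large $d$. On $\{|\hat\alpha|\le2\alpha\}$ the increment in \eqref{cond} is therefore at most $C+G(t)-G(t')-\beta(t-t')/2$. With probability tending to one both intervals have length at most $\theta^{-2}=\e^{o(b)}$, so \eqref{incr} applies. Thus in both cases, with probability tending to one, all increments of this kind are below $b/2$. We work on that event.

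For the other pairs we have $t'\le n$ and $t\ge0$. By \eqref{slopes} and \eqref{conv} there is a finite random $\Gamma$ such that, for large $b$,
\begin{equation}\label{loc}
g_b(t)-g_b(t')=b-z-g_b(t')-\tilde g_b(n-t)\le b-z+\Gamma-c\big(|t'|+|n-t|\big).
\end{equation}
In case (I) this uses that $t'$ and $n-t$ are bounded below, and in case (II) it uses $\beta>0$.

By \eqref{loc}, only integer pairs with $t'$ and $n-t$ in a bounded set compete with $(0,n)$ for the maximum. Almost surely $V$ and $\tilde V$ do not vanish at nonzero integers, and $\cE_0$ is not an integer. So the indicator of $\{(i^*,n^*)=(i_b,n)\}$ converges in probability to that of $\{V\in\cP_i,\tilde V\in\cP_{\cE_0}\}$.

Likewise, \eqref{storage} and \eqref{loc} show that $X(i_b+n-u)\ge b$ with $u\ge-\cE_b$ is possible only for $u$ in a bounded set. By \eqref{view}, \eqref{conv} and Lemma \ref{lemstab},
\[
X(i_b+n-u)-b=-z-\tilde g_b(u)+h(i_b+n-u)-h_\infty-\cM g_b^{i_b}(n-u)\to-z-\tilde V(u)-\Lambda_i(V),
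\]
locally uniformly in $u$. This proves \eqref{q} unless $z$ is an atom of $-\Lambda_i(V)-\min_{u\ge-\cE_0}\tilde V(u)$.

\medskip\noindent{\it Step 3: summation.}
By Lemma \ref{lemwin}(b),
\[
\frac{\theta\varphi^L}I=(1+o(1))\sum_{i\ge0}\theta\e^{-\theta i}\sum_{n\in\cW\cap\mathbb Z}\frac{p(n)}I\int_{-L}^L\alpha\e^{\alpha z}q_b(i,n,z)\,\dd z .
\]
Since \eqref{q} holds along arbitrary sequences, it is uniform in $n\in\cW$. In case (II) it is also uniform in $\theta^{-1/2}\le i\le\theta^{-2}$, and the weights $\theta\e^{-\theta i}$ have total $1+o(1)$ on this range and $o(1)$ outside it. By Lemma \ref{lemwin}(c) and bounded convergence, $\theta\varphi^L/I$ tends to
\[
\sum_{i\ge0}\theta_0\e^{-\theta_0i}\int_{-L}^L\alpha\e^{\alpha z}q(i,z)\,\dd z\quad\text{in case (I)},\qquad\int_{-L}^L\alpha\e^{\alpha z}q(\infty,z)\,\dd z\quad\text{in case (II)}.
\]
By independence, $\int_\R\alpha\e^{\alpha z}q(i,z)\dd z=H\kappa_i$, where
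\[
H=\E\Big[\exp\Big(-\alpha\min_{u\ge-\cE_0}V(u)\Big);V\in\cP_{\cE_0}\Big],\qquad\kappa_i=\E\big[\e^{-\alpha\Lambda_i(V)};V\in\cP_i\big].
\]
Now let $L\to\infty$ and use \eqref{trunc}. We find that $\theta\varphi_{x,b}(\theta)/I$ tends to $\theta_0H\sum_i\e^{-\theta_0i}\kappa_i$ in case (I). In case (II), where $\alpha=\gamma$ and $V=G+\gamma\sigma^2/2$, it tends to
\begin{equation}\label{K}
K:=\E\big[\e^{-\gamma\min_\R V};V\in\cP_\infty\big]\ \E\big[\e^{-\gamma\Lambda_\infty(V)};V\in\cP_\infty\big].
\end{equation}
Both limits are finite, because \eqref{trunc} for one value of $L$ already shows that $\theta\varphi_{x,b}(\theta)/I$ is bounded. By Lemma \ref{lemstab}, $K$ does not depend on $x$.

\medskip\noindent{\it Step 4: the constants.}
We have $V(u)=G(u)+\alpha\sigma^2(u)/2+\theta_0u/\alpha$. Weighting by $\exp(-\alpha G(t)-\alpha^2\sigma^2(t)/2)$ shifts the mean of $G(u)$ by $-\alpha\Cov(G(u),G(t))$. Hence, for $t\in\R$ and measurable $\Phi\ge0$,
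\begin{equation}\label{shift}
\e^{-\theta_0t}\,\E\,\Phi(V)=\E\big[\e^{-\alpha V(t)}\Phi\big(V(t+\cdot)-V(t)\big)\big].
\end{equation}
In case (II), $V$ has an almost surely unique minimizer on $\mathbb Z$, by \eqref{slopes}. Take for $t$ an integer that is this minimizer with positive probability. Then \eqref{shift} gives $\PP(V\in\cP_\infty)>0$, so $K>0$.

In case (I), let $E_t$ be the event that $t$ is the strict minimizer of $V$ on $(t+\mathbb Z)\cap[0,\infty)$. For each $t\in[0,1)$, almost surely exactly one of $E_t,E_{t+1},\dots$ occurs. By \eqref{shift},
\[
H=\theta_0\int_0^\infty\E\Big[\exp\Big(-\alpha\min_{u\ge0}V(u)\Big);E_t\Big]\dd t=\theta_0\Pi(\theta_0).
\]
For $g=V(i+\cdot)-V(i)$ we have $g^i=V^0(i+\cdot)-V(i)$, and so $\Lambda_i(g)=\Lambda_0(V)-V(i)$. By \eqref{shift} again,
\[
\sum_{i\ge0}\e^{-\theta_0i}\kappa_i=\sum_{i\ge0}\E\big[\e^{-\alpha\Lambda_0(V)};E_i\big]=\E\,\e^{-\alpha\Lambda_0(V)} .
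\]
Lemmas \ref{lemstop} and \ref{lemstab} give $X_V(t)-V(t)\to-\Lambda_0(V)$ as $t\to\infty$. In particular the continuous function $X_V^-$ has compact support. Convolving \eqref{reedg} with $U$ gives $X_V^+=V+h+U*X_V^-$, as in \cite[Corollary 5.2]{Reed}. The key renewal theorem then yields $-\Lambda_0(V)=h_\infty+\int_0^\infty X_V^-(t)\dd t$. So the last display equals $\Psi_x(\theta_0)$.
\end{proof}

Put $K_x(\theta)=\theta^2\Pi(\theta)\Psi_x(\theta)$ for $\theta>0$, and $K_x(0)=K$ if $\beta>0$. Both $\Pi$ and $\Psi_x$ are positive, so Lemma \ref{lemkey} shows that both are finite. Moreover,
\begin{equation}\label{cont}
K_x\text{ is continuous on }(0,\infty),\text{ and on }[0,\infty)\text{ if }\beta>0 .
\end{equation}
To see this, let $\theta_k\to\theta_0$ with $\theta_k>0$. Applying Lemma \ref{lemkey} at the fixed value $\theta_k$, choose $b_k\ge k+k/\theta_k$ such that $\theta_k\varphi_{x,b_k}(\theta_k)/I(\theta_k,b_k)$ is within $1/k$ of $K_x(\theta_k)$. Then apply the lemma along $(\theta_k,b_k)$.

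\subsection{Proof of Theorem \ref{thm2}}
The assertion about $K$ follows from \eqref{cont}. By Lemma \ref{lemwin}, $\lambda_b=\e^{-(\gamma+o(1))b}$ and $\lambda_{b+z}\sim\e^{-\gamma z}\lambda_b$ for fixed $z$. The same lemma gives $I(\theta,b)\sim I(0,b)$ when $\theta b\to0$. It suffices to prove $-\log\PP(T>t)\sim\lambda_bt$ along any sequence with $t/b\to\infty$.

\medskip\noindent{\it Step 1: times $t\le b^{17}$.}
Lemma \ref{lemkey}(II) with $\theta=\xi/t$ gives $\E[\e^{-\xi T/t}]/(\lambda_bt)\to1/\xi$ for every $\xi>0$. The limit is the Laplace transform of Lebesgue measure. The continuity theorem for Laplace transforms of measures \cite[Section XIII.1]{Feller} therefore gives
\begin{equation}\label{short}
\PP(T\le t)\sim\lambda_bt\qquad\text{if }t/b\to\infty\text{ and }t\le b^{17}.
\end{equation}
Since $\lambda_bt\to0$, this settles such $t$. From now on $t>b^{17}$, and we put $w=b^5$, $m=b^{15}$ and $\ell=b^{16}$.

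\medskip\noindent{\it Step 2: truncating the memory of $X$.}
Let $f$ and $y$ be as in Lemma \ref{lemstop} with $g=Z$. For a path $q$ define
\[
\hat X[q](t)=\sup_\tau\ \sE\sum_{k<\tau\wedge\nu_w}q(t-S_k).
\]
This depends only on the restriction of $q$ to $[t-w,t]$. It is Lipschitz in the uniform norm, with constant $U(w)\le Cw$. By \eqref{stop}, $\hat X[y]\le X$.

For $a\ge0$ let $J_a=[a+2m,a+\ell]$. By \eqref{incr}, outside an event of probability at most $\e^{-cb^2}$ we have
\begin{equation}\label{good}
-2b^2-2\beta u\le f(t')-f(t'-u)\le2b^2-\tfrac12\beta\min(u,t')\qquad\text{for all }t'\in[a,a+\ell],\ u\ge0 .
\end{equation}
Assume \eqref{good}, take $t'\in J_a$, and let $\tau$ be optimal for $X(t')$. Comparison with $\tau=1$ gives $\sE\min(S_\tau,t')\le Cb^2$, so $\sP(\tau>\nu_w)\le Cb^2/w$. Also
\[
X(t')-\hat X[y](t')\le\sE\big[f(t'-S_{\nu_w})-f(t'-S_\tau);\ \tau>\nu_w\big].
\]
If $O_w\le w$, then $t'-S_{\nu_w}\ge a$ and the integrand is at most $2b^2$. Otherwise it is at most $4b^2+2\beta S_{\nu_w}\le CO_w$. Hence, on the event \eqref{good},
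\begin{equation}\label{mem}
0\le X-\hat X[y]\le Cb^4/w+C\,\sE[O_w;O_w>w]=o(1)\qquad\text{on }J_a .
\end{equation}

\medskip\noindent{\it Step 3: truncating the memory of the noise.}
On $[a,\infty)$ write $\zeta=\zeta_a+\eta_a$, where $\zeta_a$ consists of the two stochastic integrals in \eqref{zeta} restricted to $u\ge a$. The two parts are independent, so each inherits the increment bound of $\zeta$ and has a continuous version. Put
\[
Y_a=\sup_{J_a}\hat X[\zeta_a-\beta],\qquad\Xi_a=\sup_{[a+m,\,a+\ell]}|\eta_a| .
\]
The law of $Y_a$ does not depend on $a$, and $Y_0,Y_\ell,Y_{2\ell},\dots$ are independent. On $[m,\infty)$ we have $y-(\zeta-\beta)=x^+\bar F+(\beta-x^-)\bar F_e=O(1/m)$. Thus
\begin{equation}\label{close}
\Big|Y_a-\sup_{J_a}\hat X[y]\Big|\le C/b\qquad\text{if }\ \Xi_a\le b^{-6}.
\end{equation}

Let $a\le a'$ and $u\le u'$, with $u\ge a$ and $u'\ge a'$. Then $\Cov(\eta_a(u),\eta_{a'}(u'))$ is given by \eqref{cov} with the integral restricted to $[0,a]$, so it lies between $0$ and $C\bar F_e(u'-a)$. Moreover,
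\[
\sum_{j\ge0}\bar F_e(m+j\ell)\le\bar F_e(m)+\frac1\ell\int_0^\infty\bar F_e(u)\,\dd u\le\frac Cm .
\]
Let $\cB$ be a finite set of nonnegative integers. For all choices of signs and of $u_k\in[k\ell+m,k\ell+\ell]$, the variance of $\sum_{k\in\cB}\pm\eta_{k\ell}(u_k)$ is therefore at most $C|\cB|/m$. The supremum of these sums is $\sum_{k\in\cB}\Xi_{k\ell}$. Dudley's bound gives $\E\,\Xi_a\le C\sqrt{\log(\ell m)/m}=o(b^{-6})$. By the Borell-TIS inequality,
\begin{equation}\label{bad}
\PP\big(\Xi_{k\ell}>b^{-6}\text{ for all }k\in\cB\big)\le\e^{-cb^3|\cB|},
\end{equation}
and in the same way $\PP(\Xi_a>b^{-6})\le\e^{-cb^3}$ for every $a\ge0$.

By \eqref{mem} and \eqref{close}, we have $\max_{J_a}X=Y_a+o(1)$ outside an event of probability $\e^{-cb^2}=o(\lambda_b)$, uniformly in $a$. Take $a=0$, and apply \eqref{short} at the times $2m$ and $\ell$ and the levels $b+z\pm\varepsilon$. Letting $\varepsilon\downarrow0$, we get
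\begin{equation}\label{block}
\pi_b(z):=\PP(Y_0\ge b+z)\sim\e^{-\gamma z}\lambda_b\ell\qquad\text{for fixed }z.
\end{equation}
It follows in turn that $\PP(\max_{J_a}X\ge b)\sim\lambda_b\ell$, uniformly in $a\ge0$.

\medskip\noindent{\it Step 4: the lower bound.}
By Pitt's theorem \cite{Pitt}, a Gaussian vector with nonnegative covariances is associated, which means that any two bounded nondecreasing functions of it are nonnegatively correlated. Association is preserved by nondecreasing maps and by limits in distribution. The covariances \eqref{cov} are nonnegative. By the first formula in \eqref{stop}, the maximum of $X$ over a compact interval is a nondecreasing function of $\zeta$, continuous under locally uniform convergence. Approximating $\zeta$ by linear interpolation shows that such maxima are associated.

Cover $[0,t]$ by $[0,2m]$ and $\lceil t/(\ell-2m)\rceil$ intervals of the form $J_a$. Then
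\[
\PP(T>t)\ge\PP(T>2m)\big(1-(1+o(1))\lambda_b\ell\big)^{\lceil t/(\ell-2m)\rceil}=\e^{-(1+o(1))\lambda_bt}.
\]

\medskip\noindent{\it Step 5: the upper bound.}
Fix $\varepsilon>0$ and let $n=\lfloor t/\ell\rfloor$. Suppose that $T>t$. Since $\hat X[y]\le X$, \eqref{close} shows for large $b$ that each $k<n$ satisfies $\Xi_{k\ell}>b^{-6}$ or $Y_{k\ell}<b+\varepsilon$. Sum over the set $\cB$ of indices of the first kind, and use the inequality $\PP(E\cap E')\le\PP(E)^{1/b}\PP(E')^{1-1/b}$. By \eqref{bad} and the independence of the $Y_{k\ell}$,
\[
\PP(T>t)\le\sum_{\cB}\e^{-cb^2|\cB|}\big(1-\pi_b(\varepsilon)\big)^{(1-1/b)(n-|\cB|)}=\Big[\e^{-cb^2}+\big(1-\pi_b(\varepsilon)\big)^{1-1/b}\Big]^n .
\]
By \eqref{block} this is $\exp(-(\e^{-\gamma\varepsilon}+o(1))\lambda_bt)$. Letting $\varepsilon\downarrow0$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm1}}
It suffices to prove \eqref{main} along sequences $b\to\infty$ on which $\theta$ converges, and on which either $\theta\ge b^{-2}$ throughout or $\theta<b^{-2}$ throughout. In the first case, Lemma \ref{lemkey} and \eqref{cont} give $\varphi_{x,b}(\theta)\sim K_x(\theta)I(\theta,b)/\theta$. This tends to zero by Lemma \ref{lemwin}(a), so \eqref{main} holds.

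The second case arises only for $\beta>0$. Put $t_0=b^{3/2}$ and $\lambda^\pm=(1\pm\varepsilon)\lambda_b$, with $0<\varepsilon<1$. For large $b$, Theorem \ref{thm2} gives
\begin{equation}\label{sand}
\e^{-\lambda^+(t+t_0)}\le\PP(T>t)\le\e^{-\lambda^-(t-t_0)^+}\qquad\text{for all }t\ge0 .
\end{equation}
Integration against $\theta\e^{-\theta t}\dd t$ yields
\begin{align*}
\frac{\lambda^-\e^{-\theta t_0}}{\lambda^-+\theta}&\le\varphi_{x,b}(\theta)\le\lambda^+t_0+\frac{\lambda^+}{\lambda^++\theta},&
\frac{\theta\,\e^{-\lambda^+t_0}}{\lambda^++\theta}&\le1-\varphi_{x,b}(\theta)\le\theta t_0+\frac\theta{\lambda^-+\theta}.
\end{align*}
Since $(\lambda_b+\theta)t_0\to0$ and $\varepsilon$ is arbitrary, the left side of \eqref{main} is asymptotic to $\lambda_b/\theta$. So is the right side, because $K_x(\theta)\to K$ and $I(\theta,b)\sim I(0,b)$.\qed

\section{Proofs of Propositions \ref{propexp}, \ref{propm3} and \ref{propM}}\label{sec:prop}

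\begin{proof}[Proof of Proposition \ref{propexp}]
As $\lambda_bt_0\to0$, the bounds \eqref{sand} give the limit law. They also give a uniform exponential tail bound for $\lambda_bT$, and hence the moments. Finally, they show that $-\lambda^+\le\theta_{\max}\le-\lambda^-$ for large $b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propm3}]
Let $\chi(t)=\int_t^\infty\bar F_e(u)\dd u$, so that $\chi(0)=m_2/2$ and $\int_0^\infty\chi(t)\dd t=m_3/6$. From $U*F_e(t)=t$ and $U*\bar F_e=r$ we get
\[
\sigma^2(t)-vt=2\int_0^tr(u)\,\dd u-m_2t=m_2r(t)-2\,U*\chi(t).
\]
If $m_3<\infty$, the key renewal theorem shows that this tends to $m_2^2/2-m_3/3$. In general $r$ is bounded and $\chi$ is bounded and monotone, so integration by parts gives $\sigma^2(t)-vt=-2\int_0^t\chi(u)\dd u+O(1)$. This tends to $-\infty$ if $m_3=\infty$. In case (c) it is asymptotic to $-2At^{3-\mu}/((\mu-1)(\mu-2)(3-\mu))$.

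Let $Z^\circ(t)=\sqrt vB(t)-\beta t$. The resolvent density of $Z^\circ$ at $z>0$ is $\e^{-\alpha z}/\delta$, so
\begin{equation}\label{BM}
\int_0^\infty\e^{-\theta t}\,\PP(Z^\circ(t)>b)\,\dd t=\frac{\e^{-\alpha b}}{\alpha\delta},\qquad b>0.
\end{equation}
The proof of Lemma \ref{lemwin} uses only \eqref{sig}, so it applies to $Z^\circ$ as well. Along any sequence as in that lemma, the integrals \eqref{I} and \eqref{BM} therefore concentrate on a common window $\cW$, where $t\sim b/\delta$. On this window Mills' ratio gives
\[
\frac{\PP(Z(t)>b)}{\PP(Z^\circ(t)>b)}\sim\exp\Big(\frac{(b+\beta t)^2}{2vt\,\sigma^2(t)}\big(\sigma^2(t)-vt\big)\Big)=\exp\Big(\big(\tfrac12\alpha^2+o(1)\big)\big(\sigma^2(t)-vt\big)\Big).
\]
This proves \eqref{Iexp}. For $\beta>0$ take $\theta=0$, so that $\alpha=\gamma$ and $\delta=\beta$. The remaining assertions then follow from $\E[T]\sim1/(K\,I(0,b))$ and Lemma \ref{lemwin}(a).
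\end{proof}

\begin{proof}[Proof of Proposition \ref{propM}]
Here $U(t)=1+t$, so $r=1$ and $\sigma^2(t)=v|t|$. Convolving \eqref{reed} with $U$ gives $X(t)=x+Z(t)+\int_0^tX^-(u)\dd u$, which is the Halfin-Whitt diffusion. The strong Markov property gives $\varphi_{x,b}=\varphi_{x,b'}/\varphi_{b,b'}$ for $x<b<b'$. Letting $b'\to\infty$ in Theorem \ref{thm1} yields $\varphi_{x,b}=\Psi_x/\Psi_b$.

On $[0,\infty)$ the process $V$ is a Brownian motion with drift $\delta$ and variance $v$. So $-\min_{t\ge0}V(t)$ is exponential of rate $2\delta/v$, and $\theta\Pi(\theta)=\alpha\delta$. By \eqref{BM}, Theorem \ref{thm1} now reads $\varphi_{x,b}\sim\Psi_x\e^{-\alpha b}$. Hence $\Psi_b\sim\e^{\alpha b}$ as $b\to\infty$.

Let $c_a=1$. By the backward equation for $\varphi_{x,b}$, the function $x\mapsto\Psi_x$ is a $C^1$ solution of $\psi''+(x^--\beta)\psi'=\theta\psi$ that is bounded at $-\infty$. Solving on the two half-lines, as in \cite{FKL}, shows that it is $\e^{\beta x/2}$ times a constant multiple of the piecewise function in \eqref{PsiM}. The normalization $\Psi_b\sim\e^{\alpha b}$ makes the constant equal to $2\delta/(\delta-2d_\theta)$.
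\end{proof}

\end{document}
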